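\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wt}{\mathcal{W}_{tap}}
\newcommand{\Ws}{\mathcal{W}_{symm}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Single Flattening Step Shows that the Best Rectangle Window is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gokcesu and Gokcesu that the best rectangle window is optimal among tapered rectangle windows. We replace a best window by the uniform window on its support, and show with one perturbation that nothing is lost. The proof covers all loss functions at once. It uses neither the concavity of the objective nor a decomposition of windows into rectangles. It also applies to asymmetric windows, which the original argument does not reach. Finally, we show that only three rectangle lengths need to be compared.
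\end{abstract}

\section{Introduction}

A smoother estimates each point of a signal from the observations around it, and a weight window sets the influence of each observation \cite{simonoff}. Fitting a constant to the weighted observations gives the moving average under the squared loss and the moving median under the absolute loss \cite{arce}. The total error of these local fits is one way to score a window against the data.

Gokcesu and Gokcesu \cite{rect} minimize this score over tapered rectangle windows, which have a flat top of at least three points and fall off on both sides. Their main result is that, for any loss function, a plain rectangle is a minimizer. They first treat the squared loss through the autocorrelation matrix. Their later argument for general losses is shorter, and is the simplest earlier proof known to us. It has three ingredients:
\begin{enumerate}
\item the score is concave in the window \cite[Prop.~3]{rect};
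\item by Jensen's inequality, its minimum over a polytope occurs at a vertex \cite[Lemma~4, Thm.~2]{rect};
\item every symmetric tapered window is a mixture of rectangles, which is shown by constructing the coefficients and evaluating their sum \cite[Lemma~7]{rect}.
\end{enumerate}
The same authors reuse this route for auto-regressive smoothers \cite{auto}, and use a similar decomposition for a different, convex, objective \cite{proj}. The third ingredient is a discrete form of Khintchine's representation of unimodal distributions \cite{jones}. More generally, sets of distributions defined by comparisons between point masses have uniform distributions as their extreme points \cite{miranda}.

Our proof uses none of the three ingredients. Instead of expressing every window through all the rectangles, we compare one window with one rectangle. A best window can be pushed slightly away from the rectangle on its own support while remaining tapered. That move cannot lower the error, so by linearity the opposite move, all the way to the rectangle, cannot raise it. Prolonging a segment beyond an optimum is a classical device of convex analysis, see \cite[Thm.~32.1]{rock}. Our observation is that one use of it, in this direction, is the whole proof. The only outside fact we need is that a continuous function attains its minimum on a nonempty compact set.

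\section{Problem Description}

We work in the setting of \cite{rect}. Let $N=2K+1\geq 3$, and extend the real observations $\bs{y}=\{y_n\}_{n=1}^N$ periodically. A window is a probability vector $\bs{w}=\{w_k\}_{k=-K}^K$. For an arbitrary loss $f:\mathbb{R}^2\to\mathbb{R}$, the error of an output $\bs{x}\in\mathbb{R}^N$ and the score of the window are
\begin{align}
F(\bs{w},\bs{x})&=\sum_{n=1}^{N}\sum_{k=-K}^{K}w_kf(y_{n+k},x_n),\label{eq:F}\\
G(\bs{w})&=\inf_{\bs{x}\in\mathbb{R}^N}F(\bs{w},\bs{x}).\label{eq:G}
\end{align}
The infimum need not be attained, and may be $-\infty$.

\begin{definition}\label{def:W}
The class $\Wt$ of tapered rectangle windows consists of the windows with
\begin{align*}
w_{-K}\leq\cdots\leq w_{i-1}=w_i=w_{i+1}\geq\cdots\geq w_K
\end{align*}
for some $|i|<K$. Its subclass $\Ws$ further requires $i=0$ and $w_k=w_{-k}$ for all $k$. A rectangle of length $L$ is a window that equals $1/L$ on $L$ consecutive indices.
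\end{definition}

Throughout, $\W$ denotes either $\Wt$ or $\Ws$, and the task is to minimize $G$ over $\W$. Both classes are nonempty closed subsets of the probability simplex, hence compact. The rectangles in $\Wt$ are those with $L\geq3$. The rectangles in $\Ws$ are the centered ones with odd $L\geq 3$.

\section{Solution by Flattening}\label{sec:main}

We first hold the output fixed, so that the error is linear in the window.

\begin{lemma}\label{lem:flat}
For every $\bs{x}$, some rectangle in $\W$ minimizes $F(\cdot,\bs{x})$ over $\W$.
\begin{proof}
By compactness, there is a minimizer $\bs{w}\in\W$. Its support is an interval of length $L\geq3$, centered if $\W=\Ws$, so the rectangle $\bs{u}$ on this support lies in $\W$. Let $\delta$ be the smallest positive weight of $\bs{w}$, and put
\begin{align}
\bs{v}=\bs{w}+\delta(\bs{w}-\bs{u}).\label{eq:v}
\end{align}
This keeps the total weight, leaves the zero weights at zero, and applies to the positive weights the increasing map
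\begin{align}
t\mapsto(1+\delta)t-\delta/L,\label{eq:map}
\end{align}
which is positive for $t\geq\delta$. Every relation $w_j\leq w_k$ therefore survives, and $\bs{v}\in\W$. By minimality and linearity,
\begin{align*}
0\leq F(\bs{v},\bs{x})-F(\bs{w},\bs{x})=\delta\big[F(\bs{w},\bs{x})-F(\bs{u},\bs{x})\big].
\end{align*}
Hence $\bs{u}$ is a minimizer too.
\end{proof}
\end{lemma}

The main theorem follows by exchanging two infima.

\begin{theorem}\label{thm:main}
For all observations and every loss function, some rectangle in $\W$ minimizes $G$ over $\W$.
\begin{proof}
Let $\mathcal{U}$ be the finite set of rectangles in $\W$. By Lemma~\ref{lem:flat},
\begin{align*}
\inf_{\bs{w}\in\W}G(\bs{w})&=\inf_{\bs{x}}\min_{\bs{w}\in\W}F(\bs{w},\bs{x})\\
&=\inf_{\bs{x}}\min_{\bs{u}\in\mathcal{U}}F(\bs{u},\bs{x})=\min_{\bs{u}\in\mathcal{U}}G(\bs{u}).\qedhere
\end{align*}
\end{proof}
\end{theorem}

For $\W=\Ws$, this is the result of \cite{rect} in its most general form \cite[Sec.~VII]{rect}. In particular, we recover \cite[Cors.~2 and~3]{rect}.

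\begin{corollary}
Over $\Ws$, the least score is achieved by a plain moving average for the squared loss and by a plain moving median for the absolute loss, each with odd length $L\geq3$.
\begin{proof}
Apply Theorem~\ref{thm:main} with $f(y,x)=(y-x)^2$ and $f(y,x)=|y-x|$. For a rectangle, the infimum in \eqref{eq:G} is attained by the local means and the local medians, respectively.
\end{proof}
\end{corollary}

\section{Extension to Other Window Classes}

The proof of the main theorem is now complete. For completeness, we cover the two other kinds of window classes in \cite{rect}. The first lets the center stand above its neighbors by a fixed ratio.

\begin{proposition}
Fix $\epsilon\geq0$, and consider the symmetric windows with $w_0=(1+\epsilon)w_1$ and $w_1\geq\cdots\geq w_K$. For some $1\leq m\leq K$, the score over this class is minimized by
\begin{align*}
u_k=\frac{1}{2m+1+\epsilon}\begin{cases}
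1+\epsilon,&k=0,\\
1,&1\leq|k|\leq m,\\
0,&|k|>m.
\end{cases}
\end{align*}
\begin{proof}
The class is compact, and each member has support $\{-m,\ldots,m\}$ for some $m\geq1$. In the proof of Lemma~\ref{lem:flat}, use the displayed $\bs{u}$ with the same support as $\bs{w}$. The positive weights at $k\neq0$ again undergo \eqref{eq:map}, now with $L=2m+1+\epsilon$, while \eqref{eq:v} gives $v_0=(1+\epsilon)v_1$. Thus $\bs{v}$ stays in the class. The rest of Section~\ref{sec:main} is unchanged, with these $K$ windows as $\mathcal{U}$.
\end{proof}
\end{proposition}

The second kind is a polytope whose vertices are already given, as in \cite[Thms.~1 and~2]{rect}.

\begin{remark}
If $\bs{w}$ is a convex combination of windows $\bs{z}_1,\ldots,\bs{z}_I$, then linearity gives, for every $\bs{x}$,
\begin{align*}
F(\bs{w},\bs{x})\geq\min_iF(\bs{z}_i,\bs{x})\geq\min_iG(\bs{z}_i).
\end{align*}
Taking the infimum over $\bs{x}$ shows that a vertex is optimal. This merely condenses the reasoning of \cite{rect}, and Theorem~\ref{thm:main} does not rely on it.
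\end{remark}

\section{Discussions and Conclusion}

The problem in \cite{rect} is posed over $\Wt$ and then restricted to $\Ws$, on the grounds that shifts and reflections of a window preserve its score. These invariances do not guarantee a minimizer in $\Ws$. The next example shows that the case $\W=\Wt$ of Theorem~\ref{thm:main} cannot be obtained by that restriction.

We write $g_L$ for the score of a rectangle of length $L\leq N$. Its position is irrelevant, since translating it amounts to cyclically reindexing $\bs{x}$ in \eqref{eq:F}.

\begin{remark}
The minimum of $G$ over $\Wt$ can be strictly smaller than its minimum over $\Ws$.
\begin{proof}
Take the squared loss and $N=9$, and let $\bs{y}$ repeat $(2,-1,-1)$ three times. If $\bs{x}$ is the moving average of length $L$, expanding the squares gives $g_L=\|\bs{y}\|^2-\|\bs{x}\|^2$. Any three consecutive samples sum to zero. So $\bs{x}=\bs{0}$ and $g_L=18$ when $3$ divides $L$. Otherwise $\bs{x}$ is a shift of $\pm\bs{y}/L$, and $g_L=18(1-L^{-2})$. By Theorem~\ref{thm:main}, the minimum over $\Wt$ is $g_4=16.875$, whereas the minimum over $\Ws$ is $g_5=17.28$.
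\end{proof}
\end{remark}

It remains to locate the best rectangle. In \cite{rect}, all odd lengths are tried, which takes $O(N\log N)$ time for the mean and polynomial time for the median. Long rectangles can in fact be discarded. We borrow the splitting argument that bounds the length of a maximum-average segment in sequence analysis \cite{huang,lin}.

\begin{remark}
For every loss, $\Wt$ has an optimal rectangle of length $3$, $4$ or $5$, and $\Ws$ has one of length $3$, $5$ or $7$. For the squared and absolute losses, an optimal window can be found in $O(N)$ time.
\begin{proof}
Cut a rectangle of length $a+b$ into adjacent rectangles of lengths $a$ and $b$. For each $\bs{x}$, its error is a weighted average of their errors, so $g_{a+b}\geq\min(g_a,g_b)$. Cutting off three points once or twice gives
\begin{align*}
g_L&\geq\min(g_3,g_{L-3}),&&L\geq6,\\
g_L&\geq\min(g_3,g_{L-6}),&&L\geq9.
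\end{align*}
By the first inequality, a shortest optimal rectangle in $\Wt$ has $L\leq5$. By the second, which preserves odd lengths, a shortest one in $\Ws$ has $L\leq7$. Each of the at most three candidates is scored from $N$ means or medians of at most seven numbers.
\end{proof}
\end{remark}

To conclude, the optimality of the best rectangle follows from one perturbation that preserves the order of the weights. No concavity, mixture coefficients or property of the loss is required. The same few lines settle the symmetric and the asymmetric classes, and in each class a comparison of three short rectangles finds an optimal window.

\end{document}
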